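# Which Moments Determine a Finite Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which sets of moments determine every probability distribution on at most $k$ real points. For sets of $2k-1$ moments, Gandhi and Borns-Weil gave a sufficient condition involving a Schur polynomial. We settle this case: the moments of orders $a_1<\dots<a_{2k-1}$ suffice if and only if $a_i\equiv i \pmod 2$ for all $i$. For sets of any size, we find the optimal criterion in terms of the numbers of even orders, odd orders, and runs of equal parity. If the orders, including $0$, contain at least $k$ of each parity and form $b<2k$ runs, then $3k-3+\lceil b/2\rceil$ moments always suffice, and one fewer may not. The main ingredient is a new inequality for the zeros of a linear recurrence with distinct real roots. We also prove a robust version of the first result with the optimal exponent, and apply it to natural exponential families.

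## 1. Introduction

**Background.** The theory of Gaussian quadrature shows that the first $2k-1$ moments determine a distribution on $k$ points. This fact underlies the method of moments for mixtures of one-parameter distributions. Motivated by families whose moments skip powers of the parameter, Gandhi and Borns-Weil [1] asked which other sets of $2k-1$ moments have the same property. They also asked how many further moments are needed when a set fails.

Their answer to the first question, Theorem 6.6 of [1], is a reduction. The moments of orders $a_1<\dots<a_{2k-1}$ suffice if the Schur polynomial $s_\lambda$, where
$$\lambda=(a_{2k-1}-(2k-1),\ \dots,\ a_1-1,\ 0),\tag{1}$$
does not vanish at any $2k$ distinct real points. They treated the case $\lambda=(2r,0,\dots,0)$ and certain arithmetic progressions, and proposed looking for other Schur polynomials that vanish only at the origin. Khare and Tao [2] later showed that there are no others. A wider sufficient condition is implicit in approximation theory: monomials whose exponents start at $0$ and alternate in parity form a Chebyshev system on the line (Passow [3]). Failure of the Chebyshev property does not by itself give a converse, because the resulting signed measure may have more than $k$ atoms of one sign.

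The closest work on the second question concerns linear recurrences. The moments of a signed measure with $N$ atoms satisfy a recurrence of order $N$ with real roots. Hagedorn [4] showed that a nondegenerate recurrence of this kind has at most $2N-3$ zeros, and this bound was recently shown to be attained for every $N$ [5].

**Our results.** Write $M_a(F)=\int x^a\,dF$. A *$k$-point distribution* is a probability measure on $\mathbb R$ supported on at most $k$ points. A *moment set* is a finite set $S$ of nonnegative integers containing $0$; it prescribes $|S|-1$ moments. We call $S$ *$k$-determining* if no two distinct $k$-point distributions have the same $M_a$ for all $a\in S$.

After reviewing classical facts in Section 2, we answer the first question in Section 3. The new part is necessity.

**Theorem 3.1, Restated.** *The set $\{0<a_1<\dots<a_{2k-1}\}$ is $k$-determining if and only if $a_i\equiv i\pmod 2$ for every $i$.*

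Larger sets need not alternate. The *parity word* of a finite set of integers lists its residues modulo $2$ in increasing order of the elements, and a *block* is a maximal run of equal letters. The set has *type* $(n_0,n_1,b)$ if it has $n_0$ even elements, $n_1$ odd elements, and $b$ blocks. Our main result is proved in Section 5.

**Theorem 5.1, Restated.** *Let $(n_0,n_1,b)$ be the type of a moment set. If $\min(n_0,n_1)<k$, no moment set of this type is $k$-determining. Otherwise, all moment sets of this type are $k$-determining if and only if*
$$\max(n_0,n_1,b)\ge 2k\qquad\text{or}\qquad 2(n_0+n_1)\ge 6k+b-4.$$

Sufficiency rests on Theorem 4.1, which bounds the number of vanishing moments of a signed measure with $N$ atoms by $(3N+b-5)/2$, outside two symmetric cases. Since $b\le N-1$, this contains Hagedorn's bound for simple roots, and it lowers that bound to about $3N/2$ when there are few blocks. The proof adapts a rank function of Saldanha, Shapiro and Shapiro [6]. Example 5.8 shows that, once there are more than $2k-1$ moments, parities alone cannot decide every individual set.

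Finally, in Section 6 we make Theorem 3.1 robust, with no separation assumptions, and return to mixtures.

## 2. Alternating Sets of Moments

In this section, we collect the classical tools that we need. A matrix is *totally positive* if all of its minors are positive.

**Fact 2.1** ([7, 8]). *A nonzero real exponential sum with $m$ terms has at most $m-1$ real zeros. If $0<r_1<\dots<r_n$ and $t_1<\dots<t_n$, then $(r_i^{t_l})_{l,i}$ is totally positive. Every square totally positive matrix is a product of positive diagonal matrices and matrices $I+tE_{i,i\pm1}$ with $t\ge0$.*

The next lemma is essentially in [3].

**Lemma 2.2.** *Let $c_0<\dots<c_m$ be nonnegative integers that alternate in parity, and let $q$ be a nonzero real combination of $x^{c_0},\dots,x^{c_m}$.*

1. *The polynomial $q$ has at most $m$ nonzero real roots, counted with multiplicity.*
2. *If $c_0=0$, then $q$ has at most $m$ distinct real roots. Hence $D(z_0,\dots,z_m)=\det(z_i^{c_l})$ is nonzero and of constant sign on strictly increasing tuples.*
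3. *If $c_0=0$, then any $m+2$ distinct points carry a nonzero signed measure, unique up to scaling, whose moments of orders $c_0,\dots,c_m$ vanish. Its weights alternate in sign.*

*Proof.* Assign arbitrary signs to the zero coefficients of $q$. Each adjacent pair of coefficients then gives a sign change in exactly one of $q(x)$ and $q(-x)$, so Descartes' rule of signs gives part 1. If $c_0=0$ and $q(0)=0$, apply part 1 to $c_1,\dots,c_m$. This gives part 2, as the increasing tuples form a connected set. Part 3 follows by Cramer's rule. □

## 3. Determining a Finite Distribution with $2k-1$ Moments

In this section, we show that the sufficient condition of [1] is also necessary, and make it explicit.

**Theorem 3.1.** *Let $S=\{0=a_0<a_1<\dots<a_{2k-1}\}$, and define $\lambda$ by (1). The following are equivalent.*

1. *$S$ is $k$-determining.*
2. *$a_i\equiv i\pmod 2$ for all $i$; that is, every part of $\lambda$ is even.*
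3. *$s_\lambda(z_1,\dots,z_{2k})\neq0$ whenever the $z_i$ are distinct real numbers.*

*Proof.* Up to sign, $s_\lambda$ is $\det(z_i^{a_l})$ divided by the Vandermonde determinant, so Lemma 2.2 gives $2\Rightarrow3$. A difference of $k$-point distributions is supported within $2k$ points, which gives $3\Rightarrow1$, as in [1].

Assume statement 1, and let $\gamma(x)=(x^{a_l})_l\in\mathbb R^{2k}$. The map $(w,x)\mapsto\sum_{i=1}^k w_i\gamma(x_i)$ records the total mass as its first coordinate, so it is injective on the connected open set $\{w_i>0,\ x_1<\dots<x_k\}$. By invariance of domain, it either preserves orientation everywhere or reverses it everywhere. Its Jacobian is $w_1\cdots w_kJ(x)$, where
$$J(x)=\det\big[\gamma(x_1),\gamma'(x_1),\dots,\gamma(x_k),\gamma'(x_k)\big].$$
Since $J$ is symmetric, it cannot take both signs on $\mathbb R^k$. We show that this forces statement 2.

Expand $J$ along its $k$ pairs of columns. The minor of $[\gamma(x),\gamma'(x)]$ on the exponents $a<a'$ is $(a'-a)x^{a+a'-1}$. After replacing $x_i$ by $R^ix_i$, the highest power of $R$ comes from assigning the exponents to the pairs in increasing order. Its coefficient is
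$$\prod_{i=1}^k(a_{2i-1}-a_{2i-2})\,x_i^{a_{2i-2}+a_{2i-1}-1}.$$
This is positive at $(1,\dots,1)$, so $J\ge0$. It must therefore be nonnegative everywhere, so each pair $(a_{2i-2},a_{2i-1})$ has one even and one odd member.

The first pair is (even, odd). If statement 2 fails, two consecutive pairs, say the $i$th and $(i+1)$st, consist of exponents $\alpha_1<\alpha_2<\alpha_3<\alpha_4$ with parities even, odd, odd, even. Repeat the substitution, now scaling both $x_i$ and $x_{i+1}$ by $R^i$. The corresponding two factors above are replaced by the $4\times4$ minor on these exponents. At $(x_i,x_{i+1})=(1,-1)$, this minor is
$$\det\begin{bmatrix}1&\alpha_1&1&-\alpha_1\\1&\alpha_2&-1&\alpha_2\\1&\alpha_3&-1&\alpha_3\\1&\alpha_4&1&-\alpha_4\end{bmatrix}=-4(\alpha_4-\alpha_1)(\alpha_3-\alpha_2)<0.$$
Setting the other variables to $1$ and taking $R$ large gives $J<0$, a contradiction. □

Conjecture 6.9 of [1] predicts that these Schur polynomials are positive away from the origin. This is too strong by [2], and Lemma 2.2 gives the correct statement.

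**Corollary 3.2.** *Suppose that $\lambda$ in (1) has only even parts, $\ell$ of them nonzero. Then $s_\lambda\ge0$ on $\mathbb R^{2k}$, with equality exactly when fewer than $\ell$ coordinates are nonzero.*

*Proof.* The polynomial $s_\lambda$ is symmetric, nonzero on increasing tuples, and positive on positive tuples, so it is nonnegative. It is standard that it vanishes when fewer than $\ell$ coordinates are nonzero.

Up to sign, $s_\lambda(z)$ is the determinant of the coefficients of the remainders of the $x^{a_l}$ modulo $\prod_i(x-z_i)$. This is clear for distinct $z_i$ and extends by continuity. So if $s_\lambda(z)=0$, this product divides a nonzero combination of the $x^{a_l}$, say with lowest term $x^{a_j}$. If $m$ coordinates of $z$ are nonzero, Lemma 2.2 gives $m\le2k-1-j$. Then $a_j\ge2k-m>j$, so $\ell\ge2k-j>m$. □

## 4. Vanishing Moments of Signed Measures

In this section, we bound the number of vanishing moments of a signed measure in terms of their parity word. Symmetry refers to the reflection $x\mapsto-x$.

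**Theorem 4.1.** *Let $\nu$ be a signed measure consisting of $N$ real atoms that is neither symmetric nor antisymmetric. Let $Z$ be a nonempty finite set of nonnegative integers, of type $(n_0,n_1,b)$, with $M_a(\nu)=0$ for all $a\in Z$. If $\nu$ has an atom at $0$, assume that $0\in Z$. Then*
$$\max(n_0,n_1,b)\le N-1\qquad\text{and}\qquad 2|Z|-b\le3N-5.$$

To prove this, we treat the even and odd moments as the two coordinates of a plane curve. Zeros are crossings of the axes, and two successive crossings of the same axis force the curve to reverse its rotation about the origin. We bound crossings and reversals together.

**Definition 4.2.** A *polygon* is a sequence $v=(v_1,\dots,v_n)$ in $\mathbb R^2$, also viewed as an $n\times2$ matrix. It is *generic* if its vertices are pairwise linearly independent and lie off both axes. Each edge $v_iv_{i+1}$ of a generic polygon subtends a signed angle in $(-\pi,\pi)\setminus\{0\}$ at the origin. A *lap* is a maximal run of edges whose angles have the same sign, and its *length* is the absolute value of their sum.

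Let $\varphi(x)=2\lfloor x/\pi\rfloor+1$, and let $\rho(v)$ be the sum of $\varphi$ over the lengths of the laps. Let $V(v)$ be the total number of sign changes in the two coordinate sequences, and put
$$\Psi(v)=V(v)+\rho(v).$$
This is locally constant on generic polygons. For any other $v$, define $\Psi(v)$ as the lower limit of $\Psi(v')$ over generic $v'\to v$. Then $\Psi$ is lower semicontinuous.

The function $\rho$ is a version of the rank function in [6], where its monotonicity is used to count zeros of Wronskians. We need the following discrete form, whose proof is deferred to Appendix A.

**Lemma 4.3.** *None of the following operations increases $\Psi$: multiplying a vertex by a positive number; inserting $\alpha v_i+\beta v_{i+1}$ between $v_i$ and $v_{i+1}$, where $\alpha,\beta\ge0$; deleting a vertex. Consequently, $\Psi(Tv)\le\Psi(v)$ for every square totally positive matrix $T$.*

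For polygons that come from measures, $V$ and $\rho$ cannot both be large.

**Lemma 4.4.** *Let $v_i=w_i(1,\epsilon_i)$ for $1\le i\le N$, where $w_i\ne0$ and the $\epsilon_i\in\{\pm1\}$ are not all equal. Then $\Psi(v)\le3N-4$.*

*Proof.* Let $m\ge1$ be the number of edges with $\epsilon_i\neq\epsilon_{i+1}$. These edges join perpendicular vectors, and exactly one coordinate changes sign along each. Thus $V\le2(N-1)-m$ near $v$.

Each of the other $N-1-m$ edges joins parallel or antiparallel vectors. By rotating the vertices slightly, one after another, we can give the angles of these edges any signs we like. Fix one perpendicular edge and work outward from it, giving each non-perpendicular edge the sign opposite to that of its inner neighbor. This produces generic polygons arbitrarily close to $v$ with at least $N-m$ laps.

A lap with $j$ edges has length less than $j\pi$, so it contributes at most $2j-1$ to $\rho$. These polygons therefore have $\rho\le2(N-1)-(N-m)=N-2+m$. Adding the two bounds gives the result. □

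*Proof of Theorem 4.1.* Suppose first that $\nu=\sum_iw_i\delta_{x_i}$ has no atom at $0$. Order the atoms so that $r_i=|x_i|$ is nondecreasing, let $\epsilon_i=\operatorname{sgn}x_i$, and put
$$f_p(t)=\sum_iw_i\epsilon_i^{\,p}r_i^t\qquad(p=0,1).$$
Then $M_a(\nu)=f_p(a)$ for $a\equiv p\pmod2$. By hypothesis, neither function vanishes identically, so $n_0,n_1\le N-1$. In particular, $N\ge2$. If $b\ge N$, then $Z$ contains $N$ exponents of alternating parity. The corresponding matrix $(x_i^a)$ is invertible by Lemma 2.2, which is impossible. Hence $b\le N-1$.

If $f_0$ and $f_1$ are proportional, then $|Z|\le N-1$, and so $2|Z|-b\le2N-3\le3N-5$. Assume that they are linearly independent. Lemma 4.4 then applies to $v_i=w_i(1,\epsilon_i)$.

Replace any two vertices with equal $r_i$ by their sum. At least two distinct values of $r_i$ remain. Between the first two, insert zero vertices with new intermediate values of $r$ until there are $n\ge2|Z|$ vertices. By Lemma 4.3, the resulting polygon $\tilde v$ has $\Psi(\tilde v)\le3N-4$. It has rank two, and
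$$(f_0(t),f_1(t))=\sum_{i=1}^n\tilde r_i^{\,t}\,\tilde v_i,\qquad 0<\tilde r_1<\dots<\tilde r_n.$$

Choose real numbers $t_1<\dots<t_n$ that include $Z$, such that each element of $Z$ is immediately preceded by a point where $f_0f_1\neq0$. Let $T=(\tilde r_i^{\,t_l})_{l,i}$ and $y=T\tilde v$, and number the coordinates $0$ and $1$. If $t_l\in Z$ has parity $p$, then coordinate $p$ of $y_l$ is zero. Perturb $y$ to a generic $y'$ so that, for each such $l$, this coordinate has opposite signs at $y'_{l-1}$ and $y'_l$.

If $B$ is a left inverse of $\tilde v$, then $y'=T'\tilde v$ with $T'=T+(y'-y)B$. For a small enough perturbation, $T'$ is totally positive, so $\Psi(y')\le3N-4$.

Now walk along $y'$, recording the letter $p$ whenever coordinate $p$ changes sign. The resulting word $\omega$ has length $V(y')$ and contains the parity word of $Z$ as a subsequence. A monotone rotation meets the two axes alternately, so a lap ends between any two equal adjacent letters. There are thus at most $\rho(y')-1$ such pairs, and
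$$2|\omega|-\#\{\text{blocks of }\omega\}=|\omega|+\#\{\text{equal adjacent pairs}\}\le\Psi(y')-1\le3N-5.$$
Deleting a letter removes at most two blocks, so it cannot increase the left side. Hence $2|Z|-b\le3N-5$.

Finally, suppose that $\nu$ has an atom at $0$, and remove it. What remains is not symmetric. It is not antisymmetric either, since its total mass is $-\nu(\{0\})\ne0$. If $Z=\{0\}$, the claims follow from $N\ge2$. Otherwise, apply the case just proved to the remaining $N-1$ atoms and $Z\setminus\{0\}$. Restoring $0$ to $Z$ increases $n_0$ and $b$ by at most one, and $2|Z|-b$ by at most two. □

## 5. Additional Moments

In this section, we show that the inequalities of Theorem 4.1 cannot be improved, even for differences of two $k$-point distributions.

**Theorem 5.1.** *Let $(n_0,n_1,b)$ be the type of a moment set. If $\min(n_0,n_1)<k$, no moment set of this type is $k$-determining. Otherwise, all moment sets of this type are $k$-determining if and only if*
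$$\max(n_0,n_1,b)\ge 2k\qquad\text{or}\qquad 2(n_0+n_1)\ge 6k+b-4.\tag{2}$$

We build the counterexamples with real exponents first, and then move the exponents to integers.

**Definition 5.2.** A *configuration* is a finite list of terms $(w_i,\xi_i,\epsilon_i)$, with weights $w_i\neq0$, rates $\xi_i\in\mathbb R$, and $\epsilon_i=\pm1$. For $p=0,1$, put $f_p(t)=\sum_iw_i\epsilon_i^{\,p}e^{\xi_it}$. A pair $(Z_0,Z_1)$ of disjoint finite subsets of $\mathbb R$ is a *regular zero set* if $f_p$ vanishes on $Z_p$ and the map $(w,\xi)\mapsto(f_p(t))_{p,\,t\in Z_p}$ has surjective differential at the configuration. Its *word* lists the labels $p$ in increasing order of $t$.

**Lemma 5.3.** *Suppose that a configuration has $k$ positive and $k$ negative weights, that $f_0\not\equiv0$, and that it has a regular zero set whose word $\omega$ begins with $0$. Then some moment set with parity word $\omega$ is not $k$-determining.*

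*Proof.* Translate $t$ so that the zeros are $0=t_0<t_1<\cdots$; this multiplies the weights by positive numbers. For large $R$, choose integers $a_l$ with the parities given by $\omega$, with $a_0=0$ and $|a_l/R-t_l|\le1/R$. By the implicit function theorem, a nearby configuration has the corresponding zeros at the points $a_l/R$.

For that configuration, let $x_i=\epsilon_ie^{\xi_i/R}$ and $\nu=\sum_iw_i\delta_{x_i}$. Then $\nu\ne0$ because $f_0\not\equiv0$, and $M_{a_l}(\nu)=0$ for all $l$. The positive and negative parts of $\nu$ have equal mass, and normalizing them gives the two distributions. □

The next two lemmas extend a regular zero set, and their proofs are deferred to Appendix A. In both, the new terms depend on a large parameter $\Lambda$, their rates tend to infinity in absolute value, and the old terms move by $o(1)$ as $\Lambda\to\infty$. We write $\hat f_p$ for the new functions.

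**Lemma 5.4.** *Let $(Z_0,Z_1)$ be a regular zero set, and let $\alpha'<\alpha<\beta$ be new points. Suppose that $\alpha$ lies to the left of $Z_0$, that $\beta$ lies to the left of $Z_1$, and that $f_1(\beta)\ne0$. Then we can add two terms so that $(Z_0\cup\{\alpha',\alpha\},Z_1\cup\{\beta\})$ is a regular zero set.*

*The new terms have opposite values of $\epsilon$, and for both, $w\epsilon$ has the sign of $-f_1(\beta)$. For fixed $t<\beta$ and large $\Lambda$, the value $\hat f_1(t)$ also has this sign. For fixed $t>\alpha$, we have $\hat f_0(t)\to f_0(t)$.*

Replacing $t$ by $-t$ and each $w_i$ by $\epsilon_iw_i$ gives a mirror image of this lemma. It adds one point $\beta$ to the right of $Z_0$ and two points $\alpha<\alpha'$ to the right of $Z_1$, provided that $\beta<\alpha$ and $f_0(\beta)\ne0$. Both new weights have the sign of $-f_0(\beta)$, as does $\hat f_0(t)$ for fixed $t>\beta$.

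Call $t$ a *$p$-point* if it lies to the right of $Z_0\cup Z_1$ and $0<|f_p(t)|<|f_{1-p}(t)|$.

**Lemma 5.5.** *Given a regular zero set and a $p$-point $t_0$, we can add one term, with weight opposite in sign to $f_0(t_0)$, to obtain either of the following:*

1. *a regular zero set whose word is the old word followed by $p,\,1-p$, together with a $(1-p)$-point $t_1$;*
2. *a regular zero set whose word is the old word followed by $0$, together with a $0$-point $t_1$.*

*In both cases, $\hat f_0(t_1)$ has the sign of the new weight.*

**Proposition 5.6.** *Let $g,h\ge0$ and $j\ge1$ be integers with $g+h\ge1$, and let*
$$\omega(g,h,j)=0^{2g+h}\,1^{g+2h+1}\,(0011)^{j-1}\,0.$$
*Some moment set with this parity word is not $(g+h+j)$-determining. Some moment set with parity word $\omega(g,h,j)\,001$ is not $(g+h+j+1)$-determining.*

*Proof.* Start with the single term $(1,0,1)$ and the empty zero set. For $i=1,\dots,g$, apply Lemma 5.4 with
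$$\alpha'=-h-2i,\qquad\alpha=-h-2i+1,\qquad\beta=g+1-i.$$
Each step ensures that $f_1(\beta)\ne0$ at the next, and adds one weight of each sign. We can keep $f_0$ positive at $-h$ and at $g$ throughout.

Next, for $i=1,\dots,h$, apply the mirror image with
$$\beta=-h+i-1,\qquad\alpha=g+2i-1,\qquad\alpha'=g+2i.$$
By induction, the $i$th step adds two weights of sign $(-1)^i$. The word is now $0^{2g+h}1^{g+2h}$, and the signs of all the weights sum to $1+2\sum_{i=1}^h(-1)^i=(-1)^h$.

At the last zero $g+2h$, the function $f_1$ vanishes and $f_0$ has sign $(-1)^h$. Also $f_1\not\equiv0$, because the rate of the first term differs from all the others. So there is a $1$-point just to the right of $g+2h$.

Apply option 1 of Lemma 5.5 a total of $2j-1$ times. This appends $10,01,10,\dots,10$ and produces $\omega(g,h,j)$. The added weights alternate in sign, starting with $(-1)^{h+1}$, so exactly half of the $2(g+h+j)$ weights are positive. Lemma 5.3 gives the first claim.

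For the second, continue with option 2 and then option 1. This appends $001$ and adds one weight of each sign. □

When $g+h=1$, the first construction has $2N-3$ zeros with $N$ terms, the count already attained in [5]. The proof below also uses the other values of $g$ and $h$, and the control over the word and the signs.

*Proof of Theorem 5.1.* Let $S$ have the given type. If $n_1<k$, some nonzero measure $\sum_{i=1}^kc_i(\delta_i-\delta_{-i})$ has vanishing moments on $S$, and it has at most $k$ atoms of each sign.

If $n_0<k$, a dimension count gives a nonzero symmetric measure on $\{-n_0,\dots,n_0\}$ with vanishing moments on $S$. Its moments vanish on the alternating set $\{a,a+1:a\in S\text{ even}\}$. By Lemma 2.2, its weights alternate, so it has at most $n_0+1\le k$ atoms of each sign. In both cases, $S$ is not $k$-determining.

Now let $n_0,n_1\ge k$, and suppose that $\nu=F-F'\neq0$ has vanishing moments on $S$, where $F$ and $F'$ are $k$-point distributions. If $\nu$ is symmetric or antisymmetric with no atom at $0$, its atoms have at most $k$ distinct absolute values. Fact 2.1 then gives $n_0<k$ or $n_1<k$. If $\nu$ is symmetric with an atom at $0$, its other atoms have between $1$ and $k-1$ distinct absolute values, so $n_0-1\le k-2$. These cases are excluded, and Theorem 4.1 with $N\le2k$ shows that (2) fails. Thus (2) is sufficient.

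Conversely, suppose that $k\le n_0,n_1\le2k-1$, that $2\le b\le2k-1$, and that $2(n_0+n_1)\le6k+b-5$. It is enough to find a non-determining set with exactly $b$ blocks, at least $n_0$ even elements, and at least $n_1$ odd elements. Indeed, there are at most $k$ blocks of each parity, so we can reach the exact type by deleting elements that are not first in their block.

**Case 1: $b=2j+1$.** Here $1\le j\le k-1$ and $(2k-1-n_0)+(2k-1-n_1)\ge k-j$. Choose $g,h\ge0$ with $g+h=k-j$, $h\le2k-1-n_0$, and $g\le2k-1-n_1$. The word $\omega(g,h,j)$ has type $(2k-1-h,\,2k-1-g,\,b)$, so Proposition 5.6 applies.

**Case 2: $b$ is even and $n_0\le2k-2$.** By parity, $2(n_0+n_1)\le6k+b-6$, so Case 1 applies to $(n_0+1,n_1,b+1)$. The last block of the resulting set is a single even element, which we delete.

**Case 3: $b=2j+2$ and $n_0=2k-1$.** Now $k\le n_1\le k+j-1$ and $b\le 2k-2$, so $1\le j\le k-2$. The word $\omega(k-1-j,0,j)\,001$ has type $(2k-1,\,k+j-1,\,b)$, and Proposition 5.6 applies again. □

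Reading (2) as a condition on the number of moments gives the following.

**Corollary 5.7.** *Let $2\le b\le2k-1$. Among moment sets with $b$ blocks and at least $k$ elements of each parity, every set prescribing $3k-3+\lceil b/2\rceil$ or more moments is $k$-determining, and some set prescribing one fewer is not.*

For instance, the threshold is $3k-2$ when all even orders precede all odd orders, and it is $4k-3$ in the worst case. When (2) fails, an individual set can still be determining.

**Example 5.8.** By Proposition 5.6, some set with parity word $00110$ is not $2$-determining. However, $\{0,2,3,5,6\}$ has this word and is $2$-determining.

To see this, suppose that a nonzero $\nu$, supported within four distinct real points, has these moments equal to zero. Then $M_1(\nu)\ne0$, so normalize it to $1$. Let $P=x^4-e_1x^3+e_2x^2-e_3x+e_4$ vanish at the four points. The recurrence given by $P$ yields $M_4=e_3$, then $0=M_5=e_1e_3-e_4$, and then $0=M_6=-e_2e_3$. So either $x^2$ divides $P$ or $P=(x-e_1)(x^3-e_3)$. In neither case does $P$ have four distinct real roots.

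## 6. Robustness and Natural Exponential Families

In this section, we allow errors in the moments. We use the Wasserstein distance $W_1(F,F')=\int|\Phi|$, where $\Phi$ is the difference of the distribution functions. For the first $2k-1$ moments, known to within $\delta$, Wu and Yang [9] proved the bound $O(k\delta^{1/(2k-1)})$. The next result covers every set in Theorem 3.1, with an absolute constant.

**Theorem 6.1.** *Let $S=\{0<a_1<\dots<a_{2k-1}=d\}$ be $k$-determining. If two $k$-point distributions $F,F'$ on $[-1,1]$ satisfy $|M_a(F)-M_a(F')|\le\delta$ for all $a\in S$, then*
$$W_1(F,F')\le6e\,\delta^{1/d}.$$
*For every such $S$, the exponent $1/d$ is optimal.*

*Proof.* Assume that $W=W_1(F,F')>0$. The step function $\Phi$ changes sign at points $z_1<\dots<z_m$, where $m\le2k-2$. Let $D$ be the determinant of Lemma 2.2 for the exponents $a_l-a_1$, $1\le l\le m+1$, and put
$$q(x)=x^{a_1-1}D(z_1,\dots,z_m,x)=\sum_lq_lx^{a_l-1}.$$
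Since $a_1$ is odd, $q$ changes sign exactly at the $z_i$, so $q\Phi$ does not change sign. Integration by parts gives $M_a(F)-M_a(F')=-a\int x^{a-1}\Phi$, and therefore $\int|q||\Phi|\le\delta\sum_l|q_l|$.

Factor $q=c\prod_j(x-\zeta_j)$ over $\mathbb C$. There are at most $d-1$ factors, and $\sum_l|q_l|\le|c|\prod_j(1+|\zeta_j|)$. If $X$ has density $|\Phi|/W$, then Jensen's inequality gives
$$\delta\ge W\exp\Big(\sum_j\mathbb E\log\frac{|X-\zeta_j|}{1+|\zeta_j|}\Big).$$
The density of $X$ is at most $1/W$, so for every $\zeta$,
$$\mathbb E\log|X-\zeta|\ge\frac1W\int_{-W/2}^{W/2}\log|x|\,dx=\log\frac W{2e}.$$
Each summand with $|\zeta_j|\le2$ is thus at least $\log\frac{W}{6e}$. If $|\zeta_j|>2$, the ratio is at least $\frac13\ge\frac{W}{6e}$ on all of $[-1,1]$. Hence $\delta\ge\left(\frac{W}{6e}\right)^d$.

For optimality, Lemma 2.2 gives distinct $k$-point distributions on $[-1,1]$ that agree in the moments of orders $a_1,\dots,a_{2k-2}$. Dilating them by $r\to0$ multiplies $W_1$ by $r$ and the remaining moment difference by $r^d$. □

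We now return to the mixtures that motivated the question in [1]. Let $P_\theta(dx)=e^{\theta x-A(\theta)}H(dx)$ be a natural exponential family, with $\theta$ in an open interval $\Theta$, and write $P_G=\int P_\theta\,dG(\theta)$. Combining Theorem 6.1 with the classical variation-diminishing property of the Laplace transform [7], we need no assumption on the variance function.

**Proposition 6.2.** *Suppose that the support of $H$ has at least $2k$ points, and let $S$ be a moment set with $|S|=2k$. Assume that $S$ alternates in parity or that $H$ is supported in $[0,\infty)$. Then for each compact interval $I\subset\Theta$, there is a constant $C$ such that all $k$-point distributions $G,G'$ on $I$ satisfy*
$$W_1(G,G')\le C\max_{a\in S}|M_a(P_G)-M_a(P_{G'})|^{1/(2k-1)}.$$

*Proof.* A nonzero combination $Q$ of the $x^a$, $a\in S$, has at most $2k-1$ distinct roots in $\mathbb R$ in the first case, and in $[0,\infty)$ in the second. We claim that $U(\theta)=\int e^{\theta x}Q\,dH$ has at most $2k-1$ zeros, counted with multiplicity.

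If $Q$ changes sign at a point $c$ inside this domain, apply $\frac d{d\theta}-c$ to $U$. This replaces $Q$ by $(x-c)Q$ and, by Rolle's theorem, loses at most one zero. After at most $2k-1$ steps, the integrand has constant sign and does not vanish on the whole support of $H$. The integral then has no zeros, which proves the claim.

Let $\mu_a(\theta)=M_a(P_\theta)$. By the claim, the matrix of divided differences $(\mu_a[\theta_1,\dots,\theta_i])_{a,i}$ is invertible for all $(\theta_1,\dots,\theta_{2k})\in I^{2k}$, with repetitions allowed. By compactness, its inverse is uniformly bounded. So for $j\le2k-1$, the function $\theta^j$ agrees on the supports of $G$ and $G'$ with a combination of the $\mu_a$ whose coefficients are uniformly bounded. Thus $|M_j(G)-M_j(G')|$ is at most a constant times $\max_{a\in S}|M_a(P_G)-M_a(P_{G'})|$. Now rescale $I$ and apply Theorem 6.1 to $\{0,1,\dots,2k-1\}$. □

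In particular, any $2k-1$ moments determine a mixture of $k$ Poisson distributions, or of $k$ inverse Gaussians with a fixed shape parameter. Fitting these moments to $n$ samples gives error $O(n^{-1/(4k-2)})$ on $I$, the rate that Heinrich and Kahn [10] obtained with a different estimator. For Gaussians, the parity condition cannot be dropped.

**Corollary 6.3.** *The moments of orders $0<a_1<\dots<a_{2k-1}$ determine every mixture of $k$ unit-variance Gaussians if and only if $a_i\equiv i\pmod2$ for all $i$.*

*Proof.* Proposition 6.2 gives sufficiency. For necessity, replace $x^a$ by $\mu_a(x)$ in the proof of Theorem 3.1. Since $\mu_a$ is monic of degree $a$, the top homogeneous part of the new determinant is $J$. If the parity condition fails, $J$ takes both signs. So does the new determinant, which rules out injectivity. □

## 7. Future Work

Theorem 5.1 is optimal among criteria that depend only on the type. We have not determined which individual parity words guarantee that a large set is $k$-determining, and Example 5.8 shows that a classification of individual sets must use the gaps between the exponents as well. It would also be useful to find the optimal exponent in Theorem 6.1 for sets with fewer than $2k$ blocks, and to treat general linear combinations of moments, as proposed in [1].

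## A. Proofs of Results

This appendix contains the three proofs deferred from Sections 4 and 5.

*Proof of Lemma 4.3.* First assume that the polygon is generic both before and after the operation. Scaling and insertion change neither $V$ nor the lengths of the laps. Deletion cannot increase $V$, and deleting an end vertex cannot increase $\rho$.

It remains to delete an interior vertex whose edges have angles $\theta$ and $\theta'$. Put $\varphi(0)=0$, to represent an absent lap. The function $\varphi$ is nondecreasing, and for $x,y>0$,
$$|\varphi(x+y)-\varphi(x)-\varphi(y)|\le1,\qquad\varphi(x+\pi)=\varphi(x)+2.$$

If $\theta$ and $\theta'$ have opposite signs, the new edge has angle $\theta+\theta'$, and both laps become shorter. If one disappears, it was a single edge and contributed $1$. Merging its neighbors adds at most $1$.

If they have the same sign and $|\theta+\theta'|<\pi$, the lengths of the laps are unchanged.

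If they have the same sign and $|\theta+\theta'|>\pi$, the new edge has the opposite sign and length $z<\pi$. Write the length of the old lap as $x+|\theta+\theta'|+y$, where $x,y\ge0$ are the lengths before and after the two edges.

- If $x,y>0$, the lap splits into three. They contribute $\varphi(x)+1+\varphi(y)\le\varphi(x+y)+2$, which is at most the old contribution.
- If exactly one of $x,y$ is zero, the contribution of the lap falls by at least $2$. The new edge joins a neighboring lap or forms its own, adding at most $2$.
- If $x=y=0$, the lap contributed $3$. Its neighbors, of lengths $u,u'\ge0$, merge with the new edge, and $\varphi(u+z+u')\le\varphi(u)+\varphi(u')+3$.

This proves the generic case. Now let $L$ be one of the operations, with $\alpha,\beta>0$ if it is an insertion. The polygons $v'$ for which $v'$ and $Lv'$ are both generic form a dense open set. Since $\Psi$ is locally constant on generic polygons, any $v$ is a limit of such $v'$ with $\Psi(v')=\Psi(v)$. Lower semicontinuity gives $\Psi(Lv)\le\Psi(v)$, and it also allows $\alpha$ or $\beta$ to be zero.

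Finally, replacing $v_i$ by $v_i+tv_{i\pm1}$ is an insertion followed by a deletion. The last claim therefore follows from Fact 2.1. □

The remaining proofs use a standard consequence of the implicit function theorem. Suppose that maps $E_\Lambda$ converge to $E$ in $C^1$ near a zero of $E$ at which the differential is surjective. Then for large $\Lambda$, the maps $E_\Lambda$ have zeros tending to that point, and their differentials are surjective there.

*Proof of Lemma 5.4.* Translate so that $\alpha=0$, and hence $\alpha'<0<\beta$. For new variables $A,B,C$, put $\eta=Be^{-\Lambda\beta}$ and add the two terms
$$\Big(\tfrac12\big(A\pm Ce^{\Lambda\beta}\big),\ -\Lambda\pm\eta,\ \pm1\Big).$$
Their contributions to $f_0(t)$ and $f_1(t)$ are, respectively,
$$e^{-\Lambda t}\big(A\cosh\eta t+Ce^{\Lambda\beta}\sinh\eta t\big)=e^{-\Lambda t}\big(A+BCt+o(1)\big),$$
$$e^{-\Lambda t}\big(Ce^{\Lambda\beta}\cosh\eta t+A\sinh\eta t\big)=e^{\Lambda(\beta-t)}\big(C+o(1)\big).$$
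For fixed $t$, the $o(1)$ terms tend to zero in $C^1$ on bounded sets of $(A,B,C)$.

Regard the required zeros as equations in $A,B,C$ and the old parameters, and multiply the equation at $\alpha'$ by $e^{\Lambda\alpha'}$. The system converges locally in $C^1$ to the old equations together with
$$f_0(0)+A=0,\qquad A+BC\alpha'=0,\qquad f_1(\beta)+C=0.$$
This limit is solved by the old parameters, $A=-f_0(0)$, $C=-f_1(\beta)$, and $B=-A/(C\alpha')$. The old equations do not involve $A,B,C$, and the Jacobian of the three new ones in these variables is $C\alpha'\ne0$. The differential is therefore surjective, and we obtain a regular zero set for large $\Lambda$. The claims about signs and limits follow from the formulas above. □

*Proof of Lemma 5.5.* Translate so that $t_0=0$, and let $\tau_i=\log|f_i(0)|$ for $i=0,1$. Add the term $(A,\Lambda B,\epsilon)$, with $B$ near $1$. Take $\epsilon=\operatorname{sgn}(f_0(0)f_1(0))$ for option 1, and the opposite sign for option 2.

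Besides the old zeros, require $\hat f_0(\tau_0/\Lambda)=0$, and for option 1 also require $\hat f_1(\tau_1/\Lambda)=0$. The old zeros are negative, so the system converges locally in $C^1$ to the old equations together with
$$f_0(0)+Ae^{B\tau_0}=0\qquad\text{and, for option 1,}\qquad f_1(0)+\epsilon Ae^{B\tau_1}=0.$$
These are solved by $A=-\operatorname{sgn}f_0(0)$ and $B=1$. Their differential in $(A,B)$ is surjective, since $\tau_0\ne\tau_1$. So we obtain a regular zero set for large $\Lambda$. Its word is as claimed, because $\tau_p<\tau_{1-p}$.

Before choosing $\Lambda$, fix $t_1>0$ so small that it is a $p$-point of the old configuration, with the same signs of $f_0$ and $f_1$ as at $0$. At $t_1$, the new term has absolute value $K\to\infty$, so it determines the sign of $\hat f_0(t_1)$. For option 1, we have $|\hat f_i(t_1)|=K-|f_i(t_1)|+o(1)$ for both $i$, so $t_1$ is a $(1-p)$-point. For option 2, we have $0<|\hat f_0(t_1)|<K<|\hat f_1(t_1)|$, so $t_1$ is a $0$-point. □
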